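# Optimal Online Contribution Capping for Differentially Private Ad Conversion Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

A private ad measurement system attributes conversions to impressions, caps contributions, and adds noise. Delaney et al. showed that, when the privacy unit involves a publisher, capping after attribution can have sensitivity linear in the number of publishers. Capping before attribution avoids this, but discards data even when no publisher exceeds its bound. They asked whether some other capping procedure does better.

We answer this question for *online* procedures, which fix the attribution of each conversion when it occurs. Let $r$ be the contribution bound and $p$ the number of privacy units of one user. For every monotone attribution rule, we give a deterministic online procedure with $\ell_1$-sensitivity $O(r\log p)$. It is *lossless*: it changes nothing when no unit exceeds the bound. It is also *resilient*: $d$ additional, arbitrary units distort only $O(rd)$ credit. We prove that this sensitivity is optimal for procedures with these properties. Losslessness alone forces sensitivity $\Omega(r\log p/\log\log p)$. Combined with the earlier results, this determines the optimal sensitivity, up to constants, for five standard attribution rules under all three impression-side adjacency relations.

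## 1 Introduction

Differential privacy (DP) [8] is the main formal guarantee in proposals for measuring advertising without third-party cookies. The quantity to be measured is the credit that *impressions* (ad views or clicks on publisher sites) earn for *conversions* (such as purchases on advertiser sites). An attribution rule divides each conversion among the earlier impressions of the same user and advertiser. Noisy aggregates of the resulting weighted pairs are then released.

Calibrating the noise requires a bound on the influence of each privacy unit. Attribution makes this hard, because units compete for credit. Deleting one publisher's impressions hands its conversions to other publishers, so capping each publisher's own credit does not cap its influence. Delaney et al. [7] identified this effect and classified when it arises for two capping procedures. Their question about procedures beyond these two is our starting point.

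We study this question under a constraint that comes from deployment. In on-device systems such as the W3C Attribution API [16, 17], the browser computes a report when a conversion occurs. It does not know the user's future and cannot revise old reports. Both procedures of [7] obey this constraint. Our goal is to determine what is achievable by *any* procedure that obeys it.

## 2 Motivation, Setup & Contributions

### 2.1 Attribution and Adjacency

We use the model of [7]. An impression has a time, a user, a publisher and an advertiser. A conversion has a time, a user and an advertiser. Both may carry metadata.

We consider three adjacency relations. Each partitions a user's impressions into *scopes*, and adjacent datasets differ by the presence of one scope.

- **Impression:** each impression is a scope.
- **User × publisher:** a scope consists of a user's impressions on one publisher.
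- **User × publisher × advertiser:** a scope consists of a user's impressions on one publisher for one advertiser.

Following [7], capping with contribution bound $r$ is *valid* if adjacent inputs give outputs at $\ell_1$-distance $O(r)$, with an absolute constant. For the other three relations of [7] (conversion, user, and user × advertiser), capping after attribution is already valid for every rule, so we omit them.

### 2.2 Capping Procedures

The following examples use last-touch attribution and user × publisher adjacency. They show how three natural procedures fail.

**Example 1 (pre-attribution enforcement).** This procedure charges one unit to every scope on a conversion's path. It is valid [7]. But suppose $p$ publishers appear on each of $pr$ paths, and each is last on $r$ of them. No publisher earns more than $r$, yet only the first $r$ conversions survive.

**Example 2 (post-attribution enforcement [7]).** This procedure attributes first and drops credit beyond the bound. Let $r=1$, and let a publisher $h$ be last on $p-1$ paths whose second-to-last publishers are distinct. One conversion is credited when $h$ is present, and $p-1$ are credited when it is absent.

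**Example 3 (falling back).** One might instead skip publishers whose bound is exhausted. Let $r=1$. Let the path of $c_0$ be $(P_1,h)$, and let the path of $c_t$ be $(P_{t+1},P_t)$ for $t\ge1$. Deleting $h$ sends $c_0$ to $P_1$, which sends $c_1$ to $P_2$, and so on. Every attribution changes.

We want low sensitivity together with the following properties, defined formally in Section 4.

- **Online.** The output for a conversion does not depend on later events.
- **Lossless.** If no scope earns more than $r$, the output is the uncapped attribution.
- **Resilient.** If the input differs in $d$ scopes from such a dataset, the output is within $O(rd)$ of that dataset's uncapped attribution.

Resilience says that a publisher which floods a user with impressions cannot crowd out the other publishers. Every lossless valid procedure has this property.

### 2.3 Our Contributions

**An online procedure with logarithmic sensitivity.** Call a rule *monotone* if deleting an impression never lowers the credit of another. For every monotone rule, we give an online, lossless, resilient procedure with sensitivity $O(r\log p)$ (Theorem 1). The bound applies to the whole attributed dataset, so one run supports arbitrary later slicing by impression and conversion features. For publisher-level units, the lossless procedure of [7] has sensitivity linear in $p$, and we know of no earlier lossless procedure with a sublinear bound.

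**A matching lower bound.** For user × publisher adjacency, and any rule that ignores publisher identities, every online resilient procedure has sensitivity $\Omega(r\log p)$. Every online lossless procedure has sensitivity $\Omega(r\log p/\log\log p)$ (Theorem 2 and Corollary 3). Hence no procedure is online, lossless and valid at once. The negative results of [7] concern one procedure, whereas these cover all online procedures.

**Classification.** We extend the lower bound to the other two relations and obtain Table 1. The rules are defined in Section 3.2.

| Adjacency relation | LTA | FTA | UNI | EXP | U-S |
|---|---|---|---|---|---|
| Impression | $r$ [7] | $r$ [7] | $r\log p$ | $r\log p$ | $r$ |
| User × publisher | $r\log p$ | $r\log p$ | $r\log p$ | $r\log p$ | $r\log p$ |
| User × pub. × adv. | $r\log p$ | $r$ [7] | $r\log p$ | $r\log p$ | $r$ |

*Table 1. Optimal sensitivity, up to constant factors, of online, lossless, resilient capping for $r\ge2$. The twelve entries without a citation are proved here. They are exactly the entries for which post-attribution enforcement is invalid.*

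### 2.4 Additional Related Work

Xiao et al. [18] study streaming ad measurement with user-level privacy. Ghazi et al. [9] analyze Privacy Sandbox reports under adaptive use. Cookie Monster [16] and Big Bird [17] do on-device accounting for device-epoch privacy. Big Bird also imposes quotas on impression sites, to protect a shared budget from depletion. These works do not determine the sensitivity of lossless capping for publisher-level units.

A lossless procedure with low sensitivity is a Lipschitz extension, a tool developed for node privacy in [3, 13]. Raskhodnikova and Smith [15] use a convex program to construct an offline $\ell_1$-valued extension of the degree list. Cascades like Example 3 are familiar from greedy degree truncation [6]. Jain, Smith and Wagaman [11] give online graph projections whose stability degrades linearly with the number of high-degree nodes. Aden-Ali et al. [1] break cascades with random cutoffs, obtaining a distributional notion of stability that differs from $\ell_1$-sensitivity. These projections only delete edges. Example 2 shows that in our setting credit must also be reassigned.

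Our proof borrows three ideas. Prices that rise with load are standard in online allocation (see, e.g., [12]). Order-preserving conservative maps are $\ell_1$-contractions, as observed by Crandall and Tartar [5], and contractive updates were used for private set union in [10]. Finally, Bénilan and Crandall [2] derive regularity for evolution equations by comparing a solution with a rescaled copy. We prove the versions that we need.

**Organization.** Sections 3 and 4 give the definitions, and Section 5 describes the procedure. Section 6 states the results and gives the main proofs. Section 7 discusses limitations. The Appendix contains the remaining proofs.

## 3 Preliminaries

**Notation.** We write $x_+=\max\{x,0\}$, and $\|\cdot\|$ is always the $\ell_1$-norm. For a set $H$ of scopes, $D-H$ is the dataset $D$ without the impressions of these scopes. The distance $d(D,G)$ is the least value of $|H|+|H'|$ such that $D-H=G-H'$. The contribution bound $r$ is a positive integer.

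### 3.1 Differential Privacy

**Definition 1 ([8]).** A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(D)\in E]\le e^{\varepsilon}\Pr[\mathcal M(D')\in E]$ for all adjacent $D,D'$ and all events $E$.

### 3.2 Attribution Rules

The *path* of a conversion is the time-ordered sequence of earlier impressions with the same user and advertiser. An attribution rule divides one unit of credit over a nonempty path.

- **LTA** and **FTA** give all credit to the last and the first impression, respectively.
- **UNI** divides the credit equally.
- **EXP** divides it in proportion to $2^{-\text{age}/\text{half-life}}$.
- **U-S** gives $0.4$ each to the first and last impressions and divides the rest equally among the others. On paths of length at most two it agrees with UNI.

A rule is *publisher-blind* if its credits do not depend on the publisher identifiers of the impressions. All five rules are monotone and publisher-blind.

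Fix a user with scope set $P$ and conversions $c_1,\dots,c_m$ in time order. For $T\subseteq P$, let $a^t(T)$ be the credit vector of $c_t$, indexed by impressions, when only the scopes in $T$ are kept. It is zero if the path is empty. Let $a^t_j(T)$ and $a^t_U(T)$ be its total on a scope $j$ and on a set $U$ of scopes.

The upper bound uses only two properties of monotone rules. For $T\subseteq T'$:

- **(M1)** $a^t(T)\ge a^t(T')$ on every impression whose scope is in $T$.
- **(M2)** $\|a^t(T)\|\le\|a^t(T')\|\le1$.

These properties survive lookback windows, impression expiry, and weighting by conversion values in $[0,1]$. They also hold for the Shapley value of a monotone submodular function with values in $[0,1]$ (see [14]).

When $T'$ shrinks to $T$, the remaining impressions only gain credit, and they gain at most what the deleted ones held. Hence

$$\|a^t(T)-a^t(T')\|\le 2\,a^t_{T'\setminus T}(T').\tag{1}$$

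## 4 Online Conversion Measurement Systems

An *attributed dataset* assigns nonnegative weights to (impression, conversion) pairs. Let $A(D)$ be the attributed dataset produced by the rule without capping. The *load* $L_j$ of scope $j$ is its total weight in $A(D)$. The *overflow* of $D$ is
$$\operatorname{ov}(D)=\sum_j (L_j-r)_+ .$$
We call $D$ *$r$-bounded* if $\operatorname{ov}(D)=0$.

**Definition 2 (Capping procedures).** A *capping procedure* is any map $F$ from datasets to attributed datasets. It is

- *online* if, for every conversion $c$, deleting all events after $c$ leaves the weights of the pairs involving $c$ unchanged;
- *lossless* if $F(D)=A(D)$ for every $r$-bounded $D$;
- *$B$-resilient* if $\|F(D)-A(G)\|\le Br\cdot d(D,G)$ for every $D$ and every $r$-bounded $G$.

Its *sensitivity* $\Delta_p(F)$ is the supremum of $\|F(D)-F(D')\|$ over adjacent datasets with at most $p$ scopes per user.

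Resilience implies losslessness. Conversely, a lossless procedure with $\Delta_p(F)\le Br$ is $B$-resilient on datasets with at most $p$ scopes per user, by the triangle inequality.

Sensitivity gives privacy for a whole stream of reports in the usual way.

**Lemma 1.** *Let $F$ be online, and let $p$ be a public bound on the number of scopes per user. Divide time into periods. After each period, apply an $\ell_1$-nonexpansive query, such as a histogram, to the output of $F$ for that period's conversions. The query may depend on earlier releases. Add independent Laplace noise of scale $\Delta_p(F)/\varepsilon$ to each coordinate. Then the sequence of releases is $\varepsilon$-DP.*

*Proof.* Fix a sequence of releases, which fixes the queries. The periods use disjoint coordinates of $F(D)$. So, on adjacent inputs, the exact answers differ by at most $\Delta_p(F)$ in total. The ratio of the Laplace densities is therefore at most $e^\varepsilon$. ∎

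## 5 Price-Based Contribution Bound Enforcement

The procedure treats each user separately. It spreads each conversion uniformly over *levels* $\lambda\in(0,1]$. Every scope has a price, and it takes part in attribution only at levels above that price. Credit first fills a reserve, which holds up to $r$ at each level. Credit that overflows the reserve raises the price.

**States.** Let
$$W(y)=r(2y+4y^2),\qquad Q(y)=W(y)+4ry=r(6y+4y^2).$$
A *cell* consists of a price $\pi\ge0$ and a reserve $R:(0,\infty)\to[0,r]$. The reserve is a step function of bounded support, and we require $R=r$ on $(0,4\pi]$. The *mass* of the cell is
$$M=W(\pi)+\int_0^\infty R(\lambda)\,d\lambda .$$
A *state* $u$ has one cell $(\pi_j,R_j)$ for each scope $j$. We write $|u|$ for its total mass and set $S_\lambda=\{j:\pi_j<\lambda\}$.

**The update $\Phi_t$.** Let $x_j(\lambda)=a^t_j(S_\lambda)$ for $\lambda\le1$ and $x_j(\lambda)=0$ for $\lambda>1$. Put $z_j=R_j+x_j$. The new price $\pi_j^+$ is the solution $y$ of

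$$W(y)+\int_0^{4y}(r-z_j)_+\,d\lambda\;=\;W(\pi_j)+\int_0^\infty(z_j-r)_+\,d\lambda.\tag{2}$$

The new reserve is $r$ on $(0,4\pi_j^+]$ and $\min\{z_j,r\}$ elsewhere.

The left side of (2) is continuous, strictly increasing and unbounded in $y$, and equals $W(\pi_j)$ at $y=\pi_j$. So the solution exists, is unique, and satisfies $\pi_j^+\ge\pi_j$. Equation (2) says precisely that the mass grows by the *intake* $f_j$:

$$M_j^+=M_j+f_j,\qquad f_j=\int_0^1a^t_j(S_\lambda)\,d\lambda\le1.\tag{3}$$

> **Algorithm 1: Attribution with price-based enforcement.**
>
> Start with every cell *empty*, that is, $\pi_j=0$ and $R_j=0$. When conversion $c_t$ occurs:
>
> 1. Compute $\bar a=2\int_{1/2}^1a^t(S_\lambda)\,d\lambda$ from the current prices.
> 2. Replace the state $u$ by $\Phi_t(u)$.
> 3. For each scope $j$, output the credits of $\bar a$ on its impressions, multiplied by $\min\{1,(4-M_j/r)_+\}$. Here $M_j$ is the updated mass.

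Note that the total of $\bar a$ on scope $j$ is at most $2f_j$.

The algorithm is online, since a cell stays empty until its scope appears on a path. A step calls the attribution rule at most $p+1$ times. Each reserve has $O(pm)$ pieces, and (2) is solved by scanning them and solving one quadratic equation. So the algorithm uses polynomially many arithmetic operations and square roots.

**Deleting scopes.** Call a cell *full* if $\pi=1$ and $R=r\cdot\mathbf 1_{(0,4]}$. A full cell has mass $10r$. It belongs to no $S_\lambda$ with $\lambda\le1$, and it never changes. Hence *the run on $D-H$ is the run on $D$ in which the cells of $H$ start full.*

**Lemma 2.** *Consider a run that starts from empty and full cells. At all times, every cell satisfies $\pi\le1$ and $Q(\pi)\le M\le10r$. If $\pi\ge1/4$ then $M=Q(\pi)$. If $\pi<1/4$ then $M<2r$.*

*Proof.* If $\pi\le1$, the intake is at most $1-\pi$. Then (2) gives $W(\pi^+)\le W(\pi)+1-\pi\le W(1)$, so prices stay at most $1$. By induction, $R$ vanishes beyond $\max\{1,4\pi\}$. The remaining claims follow from this, from $R=r$ on $(0,4\pi]$, and from $W(1/4)=3r/4$ and $Q(1)=10r$. ∎

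## 6 Classification Results

### 6.1 Upper Bound

**Theorem 1.** *Fix a monotone attribution rule, any of the three adjacency relations, and $r\ge1$. The online procedure $F$ of Algorithm 1 has the following properties.*

*(a) Let $h$ be a scope of a user with $p$ scopes and $m$ conversions. Then*
$$\|F(D)-F(D-\{h\})\|=O\big(r\log(2+\min\{p,\,m/r\})\big),$$
*with an absolute constant.*

*(b) For every dataset $D$ and every set $H$ of scopes,*
$$\|F(D)-A(D-H)\|\le 40r|H|+58\operatorname{ov}(D-H).$$
*In particular, $F$ is lossless and $60$-resilient.*

Any procedure that gives each scope at most $r$ credit has error at least $\operatorname{ov}(D)$. So, by (b) with $H=\emptyset$, the error of $F$ is within a constant factor of the error of post-attribution enforcement on every dataset.

Monotonicity cannot simply be dropped. There is a position-based rule for which every lossless procedure has sensitivity $\Omega(rp)$ (Proposition 5).

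### 6.2 Lower Bounds

**Theorem 2.** *Consider any of the following settings:*

1. *user × publisher adjacency with any publisher-blind rule;*
2. *user × publisher × advertiser adjacency with LTA, UNI or EXP;*
3. *impression adjacency with UNI or EXP.*

*Let $r\ge2$ and $B\ge1$ be integers. If $F$ is online and $B$-resilient on datasets with at most $p$ scopes per user, then*
$$\Delta_p(F)\ \ge\ r\left(\frac{\ln p}{17\ln(64B)}-1\right).$$

**Corollary 3.** *In these settings, every online lossless procedure has $\Delta_p(F)=\Omega(r\log p/\log\log p)$. In particular, none is valid.*

*Proof.* Apply Theorem 2 with $B=\max\{1,\lceil\Delta_p(F)/r\rceil\}$. This gives $17(B+1)\ln(64B)\ge\ln p$. ∎

Theorems 1 and 2 give the ten logarithmic entries of Table 1. The two other U-S entries are Proposition 4. For the last three entries, [7] proves that post-attribution enforcement has sensitivity at most $2r$, and that procedure is online and lossless. Every lossless procedure has sensitivity at least $r$, as a single impression followed by $r$ conversions shows.

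### 6.3 Intuition and Proof Overview

**Upper bound.** Deleting a scope adds $10r$ to the initial mass. The update preserves order and never increases this surplus. That alone is not enough: in Example 3 a single unit of surplus travels forever and changes the output at every step. Two further facts limit such travel.

- *Surplus moves to cheaper scopes.* A scope releases surplus at levels near its price, where only cheaper scopes take part. Only cheap scopes receive output credit. So, to affect the output repeatedly, surplus must repeatedly be carried across the cutoff by a scope whose price is rising.
- *Carrying surplus upward dilutes it.* Apart from the quadratic term of $W$ and the restriction to $\lambda\le1$, the update commutes with rescaling all prices and levels. We compare one run with the other run shrunk by a factor $1-\eta$. This shows that the total growth of squared prices, over steps where the two runs differ by a relative amount $\eta$, is $O(1/\eta)$. Integrating over $\eta$ gives the logarithm.

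**Lower bound.** We build a stream whose effective starting time $\tau$ moves by one step between adjacent datasets. Publishers form $k$ tiers of sizes $b,b^2,\dots,b^k$. The first $b^\ell$ rounds after $\tau$ are close to an $r$-bounded dataset in which tier $\ell$ earns the credit. An online procedure must mostly agree with that dataset, because the stream might end there. So, as $\tau$ slides, the credit of a typical conversion passes through most of the $k$ tiers.

### 6.4 Selected Proofs

#### Comparing states

Write $u\le v$ if every price and every reserve of $u$ is pointwise at most that of $v$. The pointwise maximum $u\vee v$ is again a state. Define the *excess*
$$\operatorname{ex}(v,u)=|u\vee v|-|u|=\sum_j\Big[\big(W(\pi^v_j)-W(\pi^u_j)\big)_++\int(R^v_j-R^u_j)_+\Big].$$
In the next two lemmas we fix a conversion and omit $t$.

**Lemma 3.** *If $u\le v$ then $\Phi u\le\Phi v$. For all states $u,v$ we have $\operatorname{ex}(\Phi v,\Phi u)\le\operatorname{ex}(v,u)$.*

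*Proof.* Let $u\le v$, so that $S^v_\lambda\subseteq S^u_\lambda$. Fix a scope and omit its index. For $\lambda>\pi^v$, (M1) gives $z^v\ge z^u$. For $\lambda\le\pi^v$ we have $z^v=r$. Thus $\min\{z^v,r\}\ge\min\{z^u,r\}$ everywhere. So, for each $y$, the left side of (2) is no larger for $v$ than for $u$.

The function $(z^u-r)_+$ vanishes on $(0,\pi^u]$, is at most $1$ on $(\pi^u,\pi^v]$, and is at most $(z^v-r)_+$ beyond $\pi^v$. Also $W(\pi^v)-W(\pi^u)\ge\pi^v-\pi^u$. So the right side of (2) is no smaller for $v$ than for $u$. Hence the new prices are ordered, and then so are the new reserves.

By (3), $|\Phi w|-|w|=\int_0^1\|a(S^w_\lambda)\|\,d\lambda$. By (M2), this is nonincreasing in the state $w$. For arbitrary $u,v$, the first part gives $\Phi u\vee\Phi v\le\Phi(u\vee v)$. Therefore
$$\operatorname{ex}(\Phi v,\Phi u)\le|\Phi(u\vee v)|-|\Phi u|\le|u\vee v|-|u|.\qquad∎$$

For $\sigma\in(0,1)$, let $\sigma u$ be the state with prices $\sigma\pi_j$ and reserves $\lambda\mapsto R_j(\lambda/\sigma)$.

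**Lemma 4.** *We have $\Phi(\sigma u)\ge\sigma(\Phi u)$. Moreover, if a scope has price $\pi$ in $u$, price $\pi^+$ in $\Phi u$, and price $y^*$ in $\Phi(\sigma u)$, then*
$$W(y^*)-W(\sigma\pi^+)\ \ge\ \tfrac43\,r\sigma(1-\sigma)\big((\pi^+)^2-\pi^2\big).$$

*Proof.* The set $S_\lambda$ of $\sigma u$ is the set $S_{\lambda/\sigma}$ of $u$. Let $z$ and $z^*$ be the functions used to update this scope in $u$ and in $\sigma u$. Then $z^*(\lambda)\ge z(\lambda/\sigma)$ for all $\lambda$, because the only difference is the additional intake at levels in $(\sigma,1]$. Put
$$\Gamma(y)=W(y)+\int_0^{4y}\big(r-z(\lambda/\sigma)\big)_+\,d\lambda .$$
Equation (2), applied to $\sigma u$ and to $u$ respectively, gives
$$\Gamma(y^*)\ge W(\sigma\pi)+\sigma\!\int(z-r)_+,$$
$$\Gamma(\sigma\pi^+)=W(\sigma\pi^+)+\sigma\Big[W(\pi)-W(\pi^+)+\int(z-r)_+\Big].$$
Since $\sigma W(y)-W(\sigma y)=4r\sigma(1-\sigma)y^2$, subtracting yields
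$$\Gamma(y^*)-\Gamma(\sigma\pi^+)\ge4r\sigma(1-\sigma)\big((\pi^+)^2-\pi^2\big)\ge0 .$$
As $\Gamma$ is strictly increasing, $y^*\ge\sigma\pi^+$. Together with $z^*(\lambda)\ge z(\lambda/\sigma)$, this also orders the reserves.

Finally, $\Gamma-W$ has slope at most $4r$, and $W$ has slope at least $2r$. So the increment of $W$ is at least a third of the increment of $\Gamma$. ∎

#### Sensitivity of Algorithm 1

Fix a scope $h$. Let $u(t)$ be the state after $t$ conversions in the run on $D$. Primed symbols refer to the run in which $h$ starts full. In step $t$, the sets $S_\lambda$ and the intakes $f_j(t)$ are computed from $u(t-1)$.

By Lemma 3, $u(t)\le u'(t)$ for all $t$. Define
$$\delta_j(t)=M'_j(t)-M_j(t),\qquad \gamma_{j,t}=1-\frac{\pi_j(t)}{\pi'_j(t)},\qquad \mu_{j,t}=\pi'_j(t)^2-\pi'_j(t-1)^2,$$
with $\gamma_{j,t}=0$ if $\pi_j'(t)=0$. All three quantities are nonnegative.

**Lemma 5.** *For every $\eta\in(0,1)$, we have $\sum_{(j,t):\,\gamma_{j,t}\ge\eta}\mu_{j,t}\le8/\eta$.*

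*Proof.* Let $\sigma=1-\eta$ and $E(t)=\operatorname{ex}(\sigma u'(t),u(t))$. Then $E(0)=Q(\sigma)\le10\sigma r$.

Let $v=\Phi_t(\sigma u'(t-1))$. Lemma 3 gives $\operatorname{ex}(v,u(t))\le E(t-1)$. Lemma 4 gives $v\ge\sigma u'(t)$, so replacing $v$ by $\sigma u'(t)$ increases no term of the excess.

Suppose $\gamma_{j,t}\ge\eta$, that is, $\sigma\pi'_j(t)\ge\pi_j(t)$. Then this replacement lowers the price term of scope $j$ by the full difference estimated in Lemma 4. Hence
$$E(t)\le E(t-1)-\tfrac43\,r\sigma\eta\sum_{j:\,\gamma_{j,t}\ge\eta}\mu_{j,t}.$$
Sum over $t$ and use $E(m)\ge0$. ∎

Next we bound the surplus carried through the range of masses in which output credit is switched off. Let
$$\Omega=\{(j,t):\ M'_j(t)\ge3r,\ M'_j(t-1)<4r\},\qquad X=\sum_{(j,t)\in\Omega}\delta_j(t)\,f'_j(t).$$
Let $\kappa$ be the number of scopes that occur in $\Omega$. None of them is $h$, so each has total intake at least $3r$. Thus $\kappa\le\min\{p,\,m/(3r)\}$.

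**Lemma 6.** $X\le1280\,r^2\ln(1+\kappa)$.

*Proof.* Let $(j,t)\in\Omega$. Since $f'_j(t)\le1\le r$, both $M'_j(t-1)$ and $M'_j(t)$ lie in $[2r,5r]$. By Lemma 2, at both times $\pi'_j\ge1/4$ and $M'_j=Q(\pi'_j)$. In particular, $\pi'_j(t)-\pi'_j(t-1)\le2\mu_{j,t}$. Therefore
$$f'_j(t)=6r\big(\pi'_j(t)-\pi'_j(t-1)\big)+4r\mu_{j,t}\le16r\mu_{j,t}.$$
Also $M_j(t)\ge Q(\pi_j(t))\ge(1-\gamma_{j,t})^2\,Q(\pi'_j(t))$, so
$$\delta_j(t)\le2\gamma_{j,t}M'_j(t)\le10r\gamma_{j,t}.$$
Prices are at most $1$, so $\sum_\Omega\mu_{j,t}\le\kappa$. By Lemma 5,
$$\sum_\Omega\gamma_{j,t}\,\mu_{j,t}\le\int_0^1\min\{\kappa,\,8/\eta\}\,d\eta\le8\ln(1+\kappa).$$
Multiplying by $160r^2$ proves the lemma. ∎

**Proof of Theorem 1(a).** The factor in step 3 of Algorithm 1 is the probability that $M_j<\theta$, where $\theta$ is uniform in $[3r,4r]$. We fix $\theta$, replace the factor by $\mathbf 1[M_j<\theta]$, bound the distance between the two outputs, and then average over $\theta$.

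For $j\ne h$, let $t_j$ be the first $t$ with $M'_j(t)\ge\theta$, or $\infty$ if there is none. Let $J=\{j\neq h:t_j<\infty\}$. The distance splits into three parts.

*Part I: the scope $h$.* It is credited only in the unprimed run, and only while its mass is below $4r$. It therefore receives at most $8r$.

*Part II: scopes $j\ne h$ at steps $t<t_j$.* Here both indicators equal $1$. Let $y=Q^{-1}(\theta)$, so that $y\le1/2$. By Lemma 2, in step $t$ we have
$$U_t:=\{j\ne h:\ t\le t_j\}=\{j:\ M'_j(t-1)<\theta\}=S'_y.$$
Let $C_t$ be the distance between $\bar a$ and $\bar a'$ on the impressions of $U_t$. Part II is at most $\sum_tC_t$. We distinguish two ranges of levels.

- If $\lambda\ge y$, then $U_t\subseteq S'_\lambda\subseteq S_\lambda$. So $a^t(S'_\lambda)\ge a^t(S_\lambda)$ on every impression of $U_t$. In particular,
$$C_t=2\int_{1/2}^1\big(a^t_{U_t}(S'_\lambda)-a^t_{U_t}(S_\lambda)\big)\,d\lambda.$$
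- If $\lambda<y$, then $S'_\lambda\subseteq U_t$. So
$$a^t_{U_t}(S'_\lambda)-a^t_{U_t}(S_\lambda)\ge-\big(\|a^t(S_\lambda)\|-\|a^t(S'_\lambda)\|\big).$$

By (M2), the last parenthesis is nonnegative at every level. Its integral over $(0,1]$ is $\sum_{j\in P}(f_j(t)-f'_j(t))$. Integrating over both ranges gives
$$\frac{C_t}{2}\le\sum_{j\in U_t}\big(f'_j(t)-f_j(t)\big)+\sum_{j\in P}\big(f_j(t)-f'_j(t)\big).$$
Since $f'_j(t)-f_j(t)=\delta_j(t)-\delta_j(t-1)$, both terms telescope when summed over $t$. Initially $\delta_h(0)=10r$, and $\delta_j(0)=0$ for $j\neq h$. Hence
$$\frac12\sum_tC_t\le\sum_{j\ne h}\delta_j(\min\{t_j,m\})+10r-\sum_{j\in P}\delta_j(m)\le10r+\sum_{j\in J}\delta_j(t_j).$$
The event $t_j=t$ requires $(j,t)\in\Omega$ and has probability at most $f'_j(t)/r$. So Part II averages to at most $20r+2X/r$.

*Part III: scopes $j\in J$ from step $t_j$ on.* Only the unprimed run can give credit. Write $t=t_j$. The credit is zero unless $M_j(t)<\theta$, in which case it totals at most
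$$2\big(\theta-M_j(t-1)\big)\le2\big(\delta_j(t)+f_j(t)\big).$$

We claim that $f_j(t)\le f'_j(t)+\delta_j(t)$. Let $g=\pi'_j(t-1)-\pi_j(t-1)$. By (M1), the unprimed intake can exceed the primed one only at levels between the two prices, so $f_j(t)-f'_j(t)\le g$. Also $\delta_j(t-1)\ge2g$, because $W$ has slope at least $2$ and the reserves are ordered. Hence $\delta_j(t)\ge g$, which proves the claim.

The event that $t_j=t$ and $M_j(t)<\theta$ requires $(j,t)\in\Omega$, and has probability at most $\min\{f'_j(t),\delta_j(t)\}/r$. So Part III averages to at most
$$\sum_{(j,t)\in\Omega}2\big(2\delta_j(t)+f'_j(t)\big)\,\frac{\min\{f'_j(t),\delta_j(t)\}}{r}\le\frac{6X}{r}.$$

Adding the three parts and applying Lemma 6,
$$\|F(D)-F(D-\{h\})\|\le28r+8X/r\le28r+10240\,r\ln(1+\kappa).\qquad∎$$

#### The lower bound for publisher-level units

All three settings of Theorem 2 use the same counting argument. Let $b\ge2$ be even, let $k\ge1$, and put $n=b^k$. Let $D_0,\dots,D_{2n}$ be one-user datasets with at most $p$ scopes each and with $d(D_\tau,D_{\tau+1})\le K$. Their common conversions are grouped into *rounds* $1,\dots,2n$ of $q$ conversions each.

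For each round, fix $k$ disjoint sets of impressions, called *tiers*, that do not depend on $\tau$. Let $y_t(\tau)\in\mathbb R^k$ record the weight that $F(D_\tau)$ gives to each tier from round $t$, divided by $q$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis.

**Lemma 7.** *Suppose that for all $0\le\tau<2n$ and $1\le\ell\le k$,*
$$\sum_{t\le2n:\ b^\ell/2<t-\tau\le b^\ell}\|y_t(\tau)-\mathbf e_\ell\|\le\frac{b^\ell}{8}.\tag{4}$$
*Then $\Delta_p(F)\ge q(k-1)/(2K)$.*

*Proof.* Let $n<t\le2n$. There are $b^\ell/2$ values of $\tau$ with $b^\ell/2<t-\tau\le b^\ell$, all in the allowed range. Let $\tau_{t,\ell}$ be one that minimizes $\|y_t(\tau)-\mathbf e_\ell\|$, and let $\xi_{t,\ell}$ be the minimum. Bounding each minimum by the average and using (4),
$$\sum_{t=n+1}^{2n}\xi_{t,\ell}\le\frac{2}{b^\ell}\cdot2n\cdot\frac{b^\ell}{8}=\frac n2 .$$
We have $\tau_{t,1}>\dots>\tau_{t,k}$. So the total variation of $\tau\mapsto y_t(\tau)$ is at least $\sum_{\ell<k}(2-\xi_{t,\ell}-\xi_{t,\ell+1})$. Summed over $t$, this is at least $n(k-1)$. Hence
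$$2nK\,\Delta_p(F)\ge\sum_{\tau<2n}\|F(D_\tau)-F(D_{\tau+1})\|\ge qn(k-1).\qquad∎$$

In the first two settings, the rule can imitate arbitrary priority lists. For LTA the next lemma is immediate. The general proof is in Appendix A.2.

**Lemma 8.** *Consider setting 1 or 2 of Theorem 2. Given $\eta>0$ and a finite sequence of ordered lists of distinct publishers, there is a one-user dataset with the following properties. Its scopes are the listed publishers, and it has one conversion per list, in the given order. Whenever a set $T$ of publishers meets a list, keeping only $T$ gives the first member of $T$ on that list at least $1-\eta$ of that conversion's credit.*

**Proof of Theorem 2, settings 1 and 2.** Let $b=64B$, $k=\lfloor\log_b(p/4)\rfloor$, $n=b^k$ and $q=r-1\ge r/2$. We may assume $k\ge1$, since otherwise the bound is trivial.

Take *switch* publishers $s_1,\dots,s_{2n}$. For $1\le\ell\le k$, take publishers $(\ell,x)$ with $0\le x<b^\ell$, whose impressions form tier $\ell$. There are at most $4n\le p$ publishers. Every conversion of round $t$ has the list
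$$s_t,\quad(1,\ t\bmod b),\quad(2,\ t\bmod b^2),\quad\dots,\quad(k,\ t\bmod b^k).$$
Realize these lists by Lemma 8 with $\eta=1/(2nr)$. Obtain $D_\tau$ by deleting the switches $s_t$ with $t>\tau$. Then $K=1$.

Fix $\tau$ and $\ell$. Let $D$ be $D_\tau$ truncated after round $\min\{\tau+b^\ell,2n\}$. Let $G$ be $D$ without the publishers of tiers below $\ell$, so that $d(D,G)\le2b^{\ell-1}$.

In $G$, the list of a round $t\le\tau$ is headed by its switch. The later rounds are headed by distinct publishers of tier $\ell$. So each publisher heads at most one round, and its load is at most $q+2nq\eta\le r$. Thus $G$ is $r$-bounded, and resilience gives
$$\|F(D)-A(G)\|\le2Br\,b^{\ell-1}\le q\,b^\ell/16 .$$

Since $F$ is online, $F(D_\tau)$ agrees with $F(D)$ on the rounds of $D$. In $A(G)$, the normalized tier vector of each round after $\tau$ is within $2\eta$ of $\mathbf e_\ell$. So the left side of (4) is at most $b^\ell/16+\eta b^\ell\le b^\ell/8$. Lemma 7 now gives
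$$\Delta_p(F)\ge\frac{r(k-1)}4\ge r\left(\frac{\ln p}{4\ln(64B)}-1\right).\qquad∎$$

## 7 Discussion and Future Directions

With publisher-level privacy, online capping cannot be both lossless and valid. A logarithmic factor in sensitivity suffices to make it lossless and resilient, and this factor is necessary. We close with what the results leave open.

**Losslessness without resilience.** If only losslessness is required, our bounds differ by a factor of $\log\log p$. We do not know which one is tight.

**Constants and implementation.** The constant in Theorem 1(a) was not optimized and is too large for direct deployment. The algorithm also uses exact real arithmetic, and may output fractional credit even for single-touch rules. A practical version would need tuned parameters and a sharper analysis.

**Randomization and other mechanisms.** Theorem 2 also applies to the expected output of a randomized procedure. It therefore covers procedures whose outputs on adjacent datasets can be coupled at small expected distance. It is a statement about online capping and $\ell_1$-sensitivity. It does not give error lower bounds for arbitrary DP mechanisms, for $\ell_2$-sensitivity, or for distributional stability in the sense of [1].

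## Appendix A: Deferred Statements and Proofs

### A.1 Accuracy of Algorithm 1

**Proof of Theorem 1(b).** Both sides add over users, so consider one user. Let $L_j$ be the loads in $D-H$, and let $V=\operatorname{ov}(D-H)$.

First consider the run in which $H$ starts full, and mark its final values with a superscript $H$. We claim that $R^H_j(\lambda)\ge\min\{r,L_j\}$ for all $j\notin H$ and $\lambda\in(0,1]$. If $\lambda\le\pi_j^H$, the reserve equals $r$. Otherwise $j\in S_\lambda\subseteq P\setminus H$ at every step. By (M1), its intake at level $\lambda$ in step $t$ was then at least $a^t_j(P\setminus H)$, which proves the claim.

By (3) and (M2), the final mass outside $H$ is at most $\sum_{j\notin H}L_j$. Subtracting the reserves gives
$$\sum_{j\notin H}W(\pi^H_j)\le V .$$

Now consider the run on $D$, whose prices are no larger by Lemma 3. Let $Z$ be the set of scopes outside $H$ whose final price is at least $1/4$. Then $|Z|\le4V/(3r)$. Let $T=P\setminus(H\cup Z)$.

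Throughout the run, the scopes of $T$ belong to $S_\lambda$ for all $\lambda\ge1/2$. By Lemma 2, their factor in step 3 is $1$. Outside $T$, the vector $a^t(T)$ is zero, so the factor only brings the output closer to it. By (1), the output of step $t$ is therefore within
$$2\int_{1/2}^12\,a^t_{H\cup Z}(S_\lambda)\,d\lambda\le4\sum_{j\in H\cup Z}f_j(t)$$
of $a^t(T)$. Masses are at most $10r$, so these errors sum to at most $40r(|H|+|Z|)$. Again by (1),
$$\sum_t\|a^t(T)-a^t(P\setminus H)\|\le2\sum_{j\in Z}L_j\le2r|Z|+2V .$$
The total is at most $40r|H|+42r|Z|+2V\le40r|H|+58V$.

For resilience, let $G$ be $r$-bounded with $D-H=G-H'$. Deleting $H'$ from $G$ raises the other loads by at most $r|H'|$ in total, so $V\le r|H'|$. By (1), $\|A(G-H')-A(G)\|\le2r|H'|$. Hence $\|F(D)-A(G)\|\le40r|H|+60r|H'|$. ∎

### A.2 Imitating Priority Lists

**Proof of Lemma 8.** *Setting 1.* Give each conversion its own advertiser, so that the lists can be treated separately. We use a first-moment argument (see [4]).

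Consider a list of length $N$, and an integer $\Lambda>1+2^N/\eta$. Fix a path of $\sum_{i=1}^N\Lambda^{N-i}$ impressions. Assign publishers to them uniformly at random, subject to the $i$th publisher on the list receiving exactly $\Lambda^{N-i}$ impressions.

Fix a nonempty subset $T$ of the list, and condition on which impressions have their publisher in $T$. The rule is publisher-blind, so this determines the credits when only $T$ is kept. The publishers of these impressions are still uniformly arranged. So the expected credit of each member of $T$ is proportional to its number of impressions. The expected credit outside the first member is thus at most $1/(\Lambda-1)$.

Summed over all $T$, this is less than $\eta$. Hence one assignment works for every $T$.

*Setting 2.* Use a single advertiser. Just before each conversion, add a run of new impressions for each publisher on its list, in reverse list order. Make each run nonempty and at least $1/\eta$ times as long as all earlier runs combined.

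When only $T$ is kept, the path ends with the new run of the first member of $T$ on the list. Under LTA this run gets all the credit. Under UNI it gets at least $1/(1+\eta)\ge1-\eta$. Under EXP it gets at least as much as under UNI, since it consists of the most recent impressions. ∎

### A.3 Impression Adjacency

**Proof of Theorem 2, setting 3.** We first treat UNI. Let
$$N=256B^2,\qquad K=\lceil1+\ln(1+N)\rceil .$$
Then $1+\ln(1+N)<K$ and $7\le K\le\min\{8B,\,2\ln(64B)\}$. Let $b=64$, $k=\lfloor\log_{64}(p/(3K))\rfloor$, $n=b^k$ and $q=r$. As before, we may assume $k\ge1$.

Use one advertiser. For $t=1,\dots,2n$, place *block* $t$ of $K$ impressions, followed by round $t$ of $r$ conversions. Obtain $D_\tau$ by deleting blocks $1,\dots,\tau$. For round $t$, tier $\ell$ consists of the blocks $s$ with $b^{\ell-1}<t-s+1\le b^\ell$.

Fix $\tau$ and $\ell$, and put $w=b^\ell$ and $g=\lfloor w/N\rfloor$. Let $D$ be $D_\tau$ truncated after round $\min\{\tau+w,2n\}$. Obtain $G$ from $D$ by adding $gK$ impressions immediately before block $\tau+1$. All these datasets have at most $3nK\le p$ impressions.

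In $G$, the first $\tau$ rounds have empty paths, and round $\tau+s$ has a path of length $K(g+s)$. So every load is at most
$$\frac rK\sum_{s=1}^w\frac1{g+s}\le\frac rK\Big(1+\ln\frac{g+w}{g+1}\Big)\le\frac rK\big(1+\ln(1+N)\big)<r .$$
Thus $G$ is $r$-bounded, and resilience gives $\|F(D)-A(G)\|\le BrgK\le rw/32$.

For $w/2<s\le w$, the fraction of the credit of round $\tau+s$ that $A(G)$ places outside tier $\ell$ is
$$\frac{g+w/64}{g+s}\le\frac5{128}.$$
So the normalized tier vector of this round is within $5/64$ of $\mathbf e_\ell$. Since $F$ is online, the left side of (4) is at most $w/32+5w/128<w/8$. Lemma 7 gives
$$\Delta_p(F)\ge\frac{r(k-1)}{2K}\ge r\left(\frac{\log_{64}p}{2K}-1\right)\ge r\left(\frac{\ln p}{17\ln(64B)}-1\right).$$

For EXP, place all events in a short time interval. As its length tends to zero, the credits tend to those of UNI. The argument uses finitely many datasets, and the bounds on the loads and on (4) are strict. So they persist for a sufficiently short interval. ∎

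### A.4 U-Shaped and Non-Monotone Rules

**Proposition 4.** *For U-S under impression or user × publisher × advertiser adjacency, there is an online lossless procedure with sensitivity at most $5r$.*

*Proof.* For each user and advertiser, attribute in full the first $\lfloor5r/2\rfloor$ conversions with nonempty paths, and drop the rest. The first impression receives at least $0.4$ from every conversion with a nonempty path. So nothing is dropped from an $r$-bounded dataset.

Deleting a scope affects only one (user, advertiser) pair. The output for that pair has total weight at most $5r/2$ both before and after the deletion. ∎

**Proposition 5.** *Consider the rule that selects the last impression on paths of odd length and the first impression on paths of even length. Under user × publisher adjacency, every lossless procedure, online or not, has $\Delta_p(F)\ge r(p-1)$ for odd $p$.*

*Proof.* Let $p=2n+1$. For $t=1,\dots,n$, let advertiser $t$ have one impression on each of the publishers $P_t,h,P'_t$, in this order, followed by $r$ conversions. The credit goes to $P'_t$ when $h$ is present, and to $P_t$ when $h$ is absent. Both datasets are $r$-bounded, and their uncapped attributions are at distance $2rn$. ∎
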